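# Error Propagation for Defaults with Alternative Conclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Buntine's logic $QDP$ accepts an inference from defaults to a disjunction of defaults when error $\epsilon$ in the premises leaves some conclusion with error at most $\delta\epsilon$, for an unspecified factor $\delta$. This paper asks how large $\delta$ can be, and which logics arise from other rates of error growth. The setting is propositional, without nested operators. For a theorem of $QDP$ with $n$ premises and $m$ conclusions, $\delta=nm$ always suffices and cannot be improved. For any inference of this form, the worst-case error for small $\epsilon$ is zero, bounded away from zero, or of exact order $\epsilon^{p/q}$ with coprime $p\le n$ and $q\le m$. In the last case it is at most $(1+o(1))(m/q)(n\epsilon/p)^{p/q}$, and this constant is best possible when $p$ divides $n$ and $q$ divides $m$. Finally, the only nontrivial logics definable by a growth rate are those of the rates $o(\epsilon^{k/(k+1)})$, $k=0,1,2,\ldots$, and $O(\epsilon)$. They form a chain from Adams' logic of high probability to the likelihood-free part of $QDP$, and each has a finite set of axiom schemata.

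## 1 INTRODUCTION

Reasoning with defaults accumulates error. For inferences with a single conclusion there is a simple account of this: if the conclusion's error tends to zero with the errors of the premises, then it never exceeds their sum (Adams, 1975). Once defaults can be negated, as they must be to express likelihood, the general inference has several alternative conclusions. Adams (1986) accepts such an inference when the smallest conclusion error tends to zero. The logic $QDP$ (Buntine, 1991a; Buntine, 1991b) asks that it tend to zero linearly, and calls the constant of proportionality an *error propagation factor*.

This definition raises two questions. First, how large a factor can a theorem of $QDP$ conceal? Second, which other rates of error growth would have given a logic? This paper answers both.

The best general bound I know for alternative conclusions is that the *product* of their errors is at most the sum of the premise errors (Adams, 1986; Schurz, 1998). With $n$ premises of error $\epsilon$ and $m$ conclusions, it gives $(n\epsilon)^{1/m}$, and so gives no linear factor when $m>1$. Sharper bounds are known for particular rules and for inferences among likelihoods (Buntine, 1991b; Gilio, 2002). The main result here is an inequality for every exponent. It contains Adams' sum inequality, returns $(n\epsilon)^{1/m}$ at the smallest possible positive exponent $1/m$, and improves that bound at every larger exponent. At exponent $1$ it gives the exact worst case.

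Several ingredients come from earlier work. Orders of magnitude are represented by ranking functions (Spohn, 1988). The algorithm and cycle argument used to find the exponent adapt standard methods for tropical inequalities and mean-payoff games (Akian et al., 2012; Brim et al., 2011). The axioms rest on the representation of semiorders (Scott and Suppes, 1958). Related representation theorems are known for disjunctive inference (Freund, 1993) and for belief change based on semiorders or rank thresholds (Peppas and Williams, 2014; Rott, 2014; Raidl and Rott, 2023). The numbers $k/(k+1)$ are known as the fractional weak discrepancies of semiorders (Shuchat et al., 2006), and integer representations of semiorders are studied in (Mitas, 1994). The contributions here are the sharp inequalities and the classification of the logics defined by error growth.

The next section fixes notation. The third gives the semantics, theorems and proofs. The fourth applies the results to monotonicity, lotteries and likelihoods, and the fifth discusses their scope.

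## 2 NOTATION

Propositions are built from finitely many letters and are identified with subsets of the set $\Omega$ of worlds. A world is identified with its singleton. Under a distribution $Pr$, the *error* of the default $A\Rightarrow B$ is $Pr(\neg B|A)$, taken to be $0$ if $Pr(A)=0$. The operators are read as follows.

$A\Rightarrow_\epsilon B$: the error of $A\Rightarrow B$ is at most $\epsilon$.

$A\approx\!\succ_e B$: the negation of $A\Rightarrow_e\neg B$, so $Pr(A)>0$ and $Pr(B|A)>e$.

$\Box A$ and $\Diamond A$: respectively $Pr(A)=1$ and $Pr(A)>0$.

Call a default $A\Rightarrow\bot$ *strict*. Its error is $0$ or $1$, so $\Box A$ can be written $\neg A\Rightarrow\bot$ and $\Diamond A$ can be written $\neg(A\Rightarrow\bot)$. A *likelihood-free sentence* is thus a Boolean combination of unsubscripted defaults. It is equivalent to a conjunction of *clauses*

$$\bigwedge_{i\in I}(A_i\Rightarrow B_i)\ \longrightarrow\ \bigvee_{j\in J}(G_j\Rightarrow H_j).$$

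We require $J\ne\emptyset$, since the false conclusion $\top\Rightarrow\bot$ can always be added. Let $n$ and $m$ count the *non-strict* premises and conclusions. Necessities and possibilities are therefore allowed but not counted.

Write $u_i$ for the premise errors and $v_j$ for the conclusion errors. When every $v_j$ is positive, put

$$s=\sum_{i\in I}u_i,\qquad t=\sum_{j\in J}\frac{1-v_j}{v_j}.$$

Throughout, $0<\epsilon<1$ and $n\epsilon<1$. If all $u_i\le\epsilon$ and $\gamma=\min_j v_j>0$, strict defaults contribute nothing to these sums, and

$$s\le n\epsilon,\qquad t\le m(1-\gamma)/\gamma. \tag{1}$$

## 3 THEORY

This section defines the error propagation function and two qualitative objects that control it. The results are then stated and proved.

### 3.1 SEMANTICS

**Definition 1** *The error propagation function $E(\epsilon)$ of a clause is the supremum of $\min_j v_j$ over distributions with all $u_i\le\epsilon$. It is $0$ if there are no such distributions.*

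Thus $E(\epsilon)$ is the least subscript on the conclusions that makes the clause true under every distribution when the premises have subscript $\epsilon$. Adding unused letters to the language does not change it.

**Definition 2** *(Buntine, 1991a) A likelihood-free sentence is a theorem of $QDP$ if each occurrence of a default can be given a subscript of order $\epsilon$ so that, for all small $\epsilon$, the result is true under every distribution.*

A clause is a theorem exactly when $E(\epsilon)=O(\epsilon)$. A sentence is a theorem exactly when all clauses of its conjunctive normal form are: one can use $\epsilon$ at every negative occurrence and a common large multiple of $\epsilon$ at every positive one.

**Definition 3** *A ranking is a function $\kappa:\Omega\to\mathbb R\cup\{\infty\}$ that is finite somewhere. Put $\kappa(A)=\min_{w\in A}\kappa(w)$, with $\kappa(\bot)=\infty$. The strength of $A\Rightarrow B$ is $\kappa(A\wedge\neg B)-\kappa(A)$, or $\infty$ if $\kappa(A)=\infty$. A default is true at threshold $q$ if its strength is at least $q$. For $p\ge0$ and $q>0$, a $(p,q)$-countermodel of a clause is a ranking in which every premise has strength at least $q$ and every conclusion has strength at most $p$.*

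Premises and conclusions can be handled together. Let $R$ be the disjoint union of $I$ and $J$. Give each $r\in R$ a source $S_r$, a target $T_r$ and a weight $d_r$:

| | $S_r$ | $T_r$ | $d_r$ |
|---|---|---|---|
| premise $i$ | $A_i$ | $A_i\wedge\neg B_i$ | $q$ |
| conclusion $j$ | $G_j\wedge\neg H_j$ | $G_j\wedge H_j$ | $-p$ |

A $(p,q)$-countermodel is then a ranking satisfying

$$\kappa(T_r)\ge\kappa(S_r)+d_r\quad(r\in R),\qquad \kappa(S_j)<\infty\quad(j\in J). \tag{2}$$

For a distribution with all $v_j>0$, the corresponding facts are

$$Pr(T_i)=u_iPr(S_i),\qquad Pr(T_j)=\frac{1-v_j}{v_j}Pr(S_j),\qquad Pr(S_j)>0. \tag{3}$$

**Definition 4** *For positive integers $p,q$, a $(p,q)$-certificate is a set $Q\subseteq R$ containing a conclusion, together with a function $h:Q\to\mathbb Z$, such that for each $r\in Q$*

$$S_r\subseteq\bigcup\{T_{r'}:r'\in Q,\ h(r')\ge h(r)-d_r\}.$$

### 3.2 THEOREMS

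The first theorem assigns an *exponent* to each clause.

**Theorem 1** *Every clause has a value $\alpha\in\{0,\infty\}\cup\{p/q:1\le p\le n,\ 1\le q\le m\}$ with the following properties.*

1. *A $(p,q)$-certificate exists if and only if $p/q\le\alpha$.*
2. *A $(p,q)$-countermodel exists if and only if $p/q\ge\alpha$. If $p,q$ are integers, its finite ranks can be taken to be integers.*
3. *If $\alpha$ is finite, $E(\epsilon)=\Theta(\epsilon^\alpha)$ as $\epsilon\to0$. If $\alpha=\infty$, then $E(\epsilon)=0$.*
4. *The value $\alpha$ can be computed with a number of satisfiability tests polynomial in $|R|$.*

The main theorem bounds the error using only the exponent and the numbers of defaults.

**Theorem 2** *Consider a clause with exponent $\alpha$.*

1. *Let $\beta$ be rational with $0<\beta\le\alpha$. Every distribution with all $v_j>0$ satisfies*
$$s^\beta(1+\beta t)\ge1.$$
*Consequently*
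$$E(\epsilon)\le\frac{\beta m(n\epsilon)^\beta}{1+(\beta m-1)(n\epsilon)^\beta}.$$

2. *If $\alpha=p/q$ with $p,q$ coprime positive integers, then*
$$\limsup_{\epsilon\to0}\frac{E(\epsilon)}{\epsilon^{p/q}}\le\frac mq\left(\frac np\right)^{p/q}.$$

3. *For any coprime positive integers $p,q$, any positive multiple $n$ of $p$ and any positive multiple $m$ of $q$, some clause of exponent $p/q$ gives equality in part 2. If $p=1$, it also attains the bound on $E(\epsilon)$ in part 1, with $\beta=1/q$, for every $\epsilon<1/n$.*

For $QDP$ this determines the largest error propagation factor. The axioms in the next theorem are listed in Table 1. The first five form system P (Kraus et al., 1990). DR is disjunctive rationality. BM is a form of rational monotonicity in which the default has a backup.

| | |
|---|---|
| Ref | $A\Rightarrow A$ |
| RW | $(A\Rightarrow B)\to(A\Rightarrow B\vee C)$ |
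| And | $(A\Rightarrow B)\wedge(A\Rightarrow C)\to(A\Rightarrow B\wedge C)$ |
| Or | $(A\Rightarrow C)\wedge(B\Rightarrow C)\to(A\vee B\Rightarrow C)$ |
| CM | $(A\Rightarrow B)\wedge(A\Rightarrow C)\to(A\wedge B\Rightarrow C)$ |
| Con | $\neg(\top\Rightarrow\bot)$ |
| DR | $(A\vee B\Rightarrow C)\to(A\Rightarrow C)\vee(B\Rightarrow C)$ |
| BM | $(A\Rightarrow C)\wedge(A\wedge\neg C\Rightarrow D)\to(A\Rightarrow\neg B)\vee(A\wedge B\Rightarrow C\vee D)$ |

Table 1: Axiom schemata, with equivalent propositions identified

**Theorem 3**

1. *A clause is a theorem of $QDP$ if and only if $\alpha\ge1$, and if and only if $s(1+t)\ge1$ for every distribution with all $v_j>0$.*

2. *Every such clause satisfies*
$$E(\epsilon)\le\frac{nm\epsilon}{1+(m-1)n\epsilon}\le nm\epsilon.$$
*For all $n,m\ge1$, some such clause attains the first bound for every $\epsilon<1/n$.*

3. *A likelihood-free sentence is a theorem of $QDP$ if and only if it is true in every ranking at threshold $1$, and if and only if it follows from instances of Table 1 by propositional logic.*

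With one conclusion, $s(1+t)\ge1$ reads $v_1\le\sum_i u_i$, which is Adams' inequality. There is also a gap. No exponent lies strictly between $1-1/m$ and $1$, so for $m\ge1$ the estimate $E(\epsilon)=o(\epsilon^{1-1/m})$ already implies $E(\epsilon)\le nm\epsilon$.

Now let clauses range over all finite languages. A *rate class* is the set of clauses with $E=O(g)$, or the set with $E=o(g)$, for some positive function $g$ of $\epsilon$. Call a set of clauses *closed* if it contains every clause that follows from finitely many of its members by propositional logic, with defaults treated as atoms. This is a minimal requirement for a logic. Define the rate classes

$$L_k=\{\text{clauses with }E=o(\epsilon^{k/(k+1)})\}\quad(k=0,1,2,\ldots),$$
$$L_\infty=\{\text{clauses with }E=O(\epsilon)\}.$$

Write $X\ll Y$ for $X\vee Y\Rightarrow\neg X$.

**Theorem 4**

1. *The closed rate classes, other than the set of all clauses, are exactly*
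$$L_0\supsetneq L_1\supsetneq L_2\supsetneq\cdots\supsetneq L_\infty=\bigcap_{k<\infty}L_k.$$

2. *For finite $k$, $L_k$ consists of the clauses true at threshold $k+1$ in every ranking whose finite ranks are integers.*

3. *For finite $k$, $L_k$ is axiomatised by Table 1 and the schemata*
$$\bigwedge_{i\in I}(X_{i+1}\ll X_i)\longrightarrow\bigvee_{j\in J}(X_j\ll X_{j+1}), \tag{4}$$
*one for each partition of the integers modulo $2k+3$ into sets $I,J$ with $|I|=k+1$.*

The class $L_0$ is Adams' logic, whose agreement with ranked models is known (Adams, 1986; Schurz, 1998).

### 3.3 PROOFS

The algorithm in Figure 1 searches for a certificate and a countermodel together.

---

**Input:** A clause and positive integers $p,q$.

**Output:** A $(p,q)$-certificate or a $(p,q)$-countermodel.

**Algorithm:** Put $M=\max(p,q)$ and start with $h(r)=0$ for all $r\in R$. At every stage let
$$\kappa(w)=\max(\{0\}\cup\{h(r):w\in T_r\}).$$
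While some $r$ has both $h(r)<(|R|+1)M$ and $h(r)<\kappa(S_r)+d_r$, add $1$ to $h(r)$.

Then choose $z\in\{0,M,\ldots,|R|M\}$ such that no value of $h$ lies in $(z,z+M]$. Put $Q=\{r:h(r)>z\}$. If $Q$ contains a conclusion, return $Q$ and the restriction of $h$. Otherwise return the ranking $\kappa'$ obtained from $\kappa$ by changing all values above $z$ to $\infty$.

---

Figure 1: The certificate algorithm

**Lemma 5** *The algorithm is correct and uses $O(|R|^3M)$ satisfiability tests.*

*Proof.* A suitable $z$ exists because there are $|R|+1$ disjoint intervals and at most $|R|$ values of $h$. Since $\kappa$ only increases, $h(r)\le\kappa(S_r)+d_r$ holds whenever $h(r)>0$.

If $r\in Q$, then $h(r)>z+M$, so $\kappa(S_r)\ge h(r)-d_r>z\ge0$. Each world of $S_r$ therefore lies in some $T_{r'}$ with $h(r')\ge h(r)-d_r>z$. This verifies the certificate.

Suppose $Q$ contains no conclusion. For $r\in Q$ we have $\kappa'(T_r)=\infty$. For $r\notin Q$, termination gives $\kappa(S_r)\le h(r)-d_r\le z+M$, and hence $\kappa(S_r)\le z$. Thus $\kappa'(S_r)$ is finite and $\kappa'(T_r)\ge h(r)\ge\kappa'(S_r)+d_r$. This verifies (2).

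The condition $h(r)<\kappa(S_r)+d_r$ is automatic if $h(r)<d_r$. Otherwise it says that
$$S_r\wedge\bigwedge_{h(r')>h(r)-d_r}\neg T_{r'}$$
is unsatisfiable. There are $O(|R|^2M)$ increments, each found with at most $|R|$ tests. ∎

The next lemma is the central step. A certificate gives a recurrence on a decreasing sequence of probabilities. The proof replaces that sequence by an envelope which repeats, up to scale, every $p+q$ steps.

**Lemma 6** *Suppose a clause has a $(p,q)$-certificate. Let a distribution have all $v_j>0$ and $s\le\sigma$, where $0<\sigma<1$. Then*

$$t\ge\frac qp\left(\sigma^{-p/q}-1\right). \tag{5}$$

*If $p,q$ are coprime, then also*

$$t\ge(p/\sigma)^{p/q}\left(q-K(\sigma/p)^{1/q}\right), \tag{6}$$

*where $N=p+q$ and $K=N^23^N$.*

*Proof.* For $k\in\mathbb Z$, let
$$x_k=Pr\Big(\bigcup\{T_r:r\in Q,\ h(r)\ge k\}\Big).$$
This sequence is nonincreasing, constant for very negative $k$, and zero for large $k$. It is not identically zero, because the source of a conclusion in $Q$ has positive probability and is covered by these targets.

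Let $a_k$ be the sum of $u_i$ over premises in $Q$ with $h(i)=k$. Let $b_k$ be the sum of $(1-v_j)/v_j$ over conclusions in $Q$ with $h(j)=k$. By (3) and Definition 4,

$$x_k-x_{k+1}\le a_kx_{k-q}+b_kx_{k+p}. \tag{7}$$

Fix $\mu>1$ and define
$$f_k=\max_{l\in\mathbb Z}\mu^l x_{k+lN}.$$
The maximum exists and is positive. The sequence $f$ is nonincreasing, with $f_k\ge x_k$ and $f_{k+N}=f_k/\mu$. In particular $x_{k-q}\le f_{k-q}=\mu f_{k+p}$. Divide (7) by $f_{k+p}$ and sum to obtain

$$\mu s+t\ge\sum_{k\in\mathbb Z}\frac{x_k-x_{k+1}}{f_{k+p}}. \tag{8}$$

Put $\phi_k=(f_k-f_{k+1})/f_{k+p}$. This sequence is nonnegative and has period $N$. Let $\Phi$ be its sum over a period. We claim that

$$\mu s+t\ge1+\Phi. \tag{9}$$

Call $k$ a *contact* if $x_k=f_k$. Every residue class modulo $N$ contains a contact: if $l$ attains the maximum defining $f_k$, then $k+lN$ is one. At a contact, the $k$th term of (8) is at least $\phi_k$. There is a largest contact $z$, and

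$$\sum_{k\ge z}\frac{x_k-x_{k+1}}{f_{k+p}}\ge\frac{x_z}{f_{z+p}}=\phi_z+\frac{f_{z+1}}{f_{z+p}}\ge\phi_z+1.$$

Adding the terms for one contact in each other residue class proves (9).

Since $f$ is nonincreasing,
$$\phi_k+\cdots+\phi_{k+p-1}\ge f_k/f_{k+p}-1.$$
The product of $f_k/f_{k+p}$ over a period is $\mu^p$. Summing over a period and using the arithmetic–geometric mean inequality gives $p\Phi\ge N(\mu^{p/N}-1)$. Take $\mu=\sigma^{-N/q}$. Then $\mu s\le\sigma^{-p/q}=\mu^{p/N}$, so (9) gives
$$t\ge(N/p-1)(\sigma^{-p/q}-1),$$
which is (5).

For (6), return to an arbitrary $\mu>1$ and put
$$\lambda=\mu^{1/N},\qquad g_k=\lambda^kf_k,\qquad \psi_k=\lambda^{-p}\phi_k,\qquad \Psi=\lambda^{-p}\Phi.$$
Then $g$ has period $N$ and $g_k=\psi_kg_{k+p}+g_{k+1}/\lambda$. Rescale $g$ to have maximum $1$, so that
$$g_k\le\psi_kg_{k+p}+1/\lambda.$$
Apply this inequality $N$ times, starting at a maximum of $g$. Since $p$ and $N$ are coprime, each residue is used once. If $\Psi\le N$, every partial product of the $\psi_k$ is at most $\exp(\Psi)\le3^N$, and the full product is at most $(\Psi/N)^N\le\Psi/N$. Hence $1\le\Psi/N+N3^N/\lambda$. So $\Psi\ge N-K/\lambda$, which also holds if $\Psi>N$.

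By (9), $\lambda^Ns+t\ge\lambda^p(N-K/\lambda)$. Take $\lambda=(p/\sigma)^{1/q}$. Then $\lambda^Ns\le p\lambda^p$, and (6) follows. ∎

*Proof of Theorem 1.* Let $\alpha$ be the supremum of the ratios $p/q$ having a certificate, or $0$ if there are none.

Given a $(p,q)$-certificate, form a directed graph on $Q$. The only arc leaving a strict premise is a loop. Every other $r$ has an arc to each $r'$ with $T_{r'}\ne\emptyset$ and $h(r')\ge h(r)-d_r$. Each source is covered by the targets of its successors, since a strict premise has $S_r=T_r$. A strict conclusion has an empty target and so has no incoming arcs.

A simple cycle through a conclusion therefore contains $a\le n$ premises and $b\le m$ conclusions, with $b\ge1$. Summing the arc inequalities gives $aq\ge bp$. Let $\rho\ge p/q$ be the least such ratio $a/b$, or $\infty$ if there is no such cycle.

Take positive integers with $p'/q'\le\rho$, and let $d'_r$ be the corresponding weights. Give each arc leaving $r$ length $d'_r$. No cycle has negative length. Let $h'(r)$ be the least length of a possibly empty walk from $r$. Then $h'(r)\le d'_r+h'(r')$ on every arc, so $(Q,h')$ is a $(p',q')$-certificate. Since $\rho$ has finitely many possible values, this proves part 1 and the stated form of $\alpha$.

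Suppose $\alpha$ is finite. By Lemma 5 and scaling, there is a $(\beta,1)$-countermodel for every rational $\beta>\alpha$. Choose a sequence of these with $\beta\downarrow\alpha$. Passing to a subsequence, fix the set $W$ of worlds of finite rank and a minimising world $w_r$ in each source meeting $W$. Consider the inequalities
$$\kappa(w)\ge\kappa(w_r)+d_r\qquad(w\in T_r\cap W)$$
for these sources. They define a polyhedron in the variables $\kappa|_W$ and $\beta\ge0$, and every point of it gives a countermodel. Its projection on the $\beta$-axis is closed. So an $(\alpha,1)$-countermodel exists, and scaling gives a $(p,q)$-countermodel whenever $p/q\ge\alpha$. Rounding ranks down preserves (2) when $p,q$ are integers.

Given any $(\beta,1)$-countermodel, take $Pr(w)$ proportional to $z^{\kappa(w)}$, where $z=\epsilon/|\Omega|$ and $z^\infty=0$. A default of strength $c$ has error between $z^c/|\Omega|$ and $|\Omega|z^c$. Therefore
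$$E(\epsilon)\ge\epsilon^\beta/|\Omega|^{1+\beta}.$$

In the other direction, (1) and (5) give $E(\epsilon)=O(\epsilon^\alpha)$ when $0<\alpha<\infty$. This is trivial for $\alpha=0$. When $\alpha=\infty$, letting $p/q$ grow in (5) excludes every distribution with $s<1$ and all $v_j>0$, so $E(\epsilon)=0$. These estimates prove part 3. They also exclude countermodels with ratio below $\alpha$, completing part 2.

For part 4, list the possible exponents in order, including $0/1$ and $1/0=\infty$. Between consecutive values $p/q$ and $p'/q'$, run the algorithm with $(p+p',q+q')$. By parts 1 and 2, its output shows on which side of this ratio $\alpha$ lies. ∎

*Proof of Theorem 2.* By Theorem 1 there is a certificate with ratio $\beta$. Letting $\sigma\to0$ in (5) excludes $s=0$. If $0<s<1$, taking $\sigma=s$ gives $s^\beta(1+\beta t)\ge1$. If $s\ge1$, this inequality is immediate. Substituting (1) and solving for $\gamma$ completes part 1.

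For part 2, use (6) with $\sigma=n\epsilon$ and $t\le m/\gamma$. For small $\epsilon$ this gives
$$E(\epsilon)\le\frac{m(n\epsilon/p)^{p/q}}{q-K(n\epsilon/p)^{1/q}}.$$

For part 3, put $a=n/p$ and $b=m/q$. Take letters $Y_{k,l}$ for $1\le k\le p$, $1\le l\le a$, and $Z_{k,l}$ for $1\le k\le q$, $1\le l\le b$. Define $Y_0=X_0=\top$ and
$$Y_k=Y_{k-1}\wedge\bigvee_lY_{k,l},\qquad X_k=X_{k-1}\wedge\neg\bigvee_lZ_{k,l}.$$
Consider the clause

$$\Box(X_q\to Y_p)\wedge\bigwedge_{k,l}(Y_{k-1}\Rightarrow\neg Y_{k,l})\longrightarrow\bigvee_{k,l}(X_k\vee Z_{k,l}\Rightarrow Z_{k,l}). \tag{10}$$

Premise errors at most $\epsilon$ give $Pr(X_q)\le Pr(Y_p)\le(a\epsilon)^p$. Conclusion errors at least $\gamma>0$ give
$$Pr(X_{k-1})\le\big(1+b(1-\gamma)/\gamma\big)Pr(X_k).$$
Writing $\theta=(a\epsilon)^{p/q}$, we obtain
$$\gamma\le\frac{b\theta}{1+(b-1)\theta}.$$

For equality, use the uniform distribution on $[0,1)$. Let the $Y_{k,l}$ divide $[0,(a\epsilon)^k)$ into $a$ equal parts, and let the $Z_{k,l}$ divide $[\theta^k,\theta^{k-1})$ into $b$ equal parts. Then $X_q=Y_p$, each non-strict premise has error $\epsilon$, and each conclusion has the displayed error. Hence $E(\epsilon)=b\theta/(1+(b-1)\theta)$, which proves both assertions. ∎

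*Proof of Theorem 3.* By Theorem 1, $E=O(\epsilon)$ is equivalent to $\alpha\ge1$. This implies $s(1+t)\ge1$ by Theorem 2. That inequality and (1) imply the bound in part 2, and hence $E=O(\epsilon)$. Equality is attained by (10) with $p=q=1$.

A clause fails in some ranking at threshold $1$ exactly when it has a $(\beta,1)$-countermodel with $\beta<1$, that is, when $\alpha<1$. Conjunctive normal form gives the first equivalence in part 3.

For soundness of Table 1, write $w\prec w'$ when both ranks are finite and $\kappa(w')\ge\kappa(w)+1$. A default $A\Rightarrow B$ is true exactly when all $\prec$-minimal worlds of finite rank in $A$ satisfy $B$. So system P is sound (Kraus et al., 1990), and Con holds because some rank is finite. For DR, choose whichever of $A,B$ has smaller rank. The premises of BM give $\kappa(A\wedge\neg C\wedge\neg D)\ge\kappa(A)+2$. If its first conclusion fails, then $\kappa(A\wedge B)<\kappa(A)+1$, so its second conclusion holds.

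For completeness, take a truth assignment to all defaults of a finite language that satisfies Table 1. We show that a ranking realises it. Call $w$ *live* if $w\Rightarrow\bot$ is false. On live worlds, define $w'\prec w$ to mean $w'\vee w\Rightarrow\neg w$. This relation is irreflexive by Ref and And.

If $w\in A'\subseteq A$ and $A'\Rightarrow\neg w$, then $A\Rightarrow\neg w$. This follows by applying Or to $A'$ and $A\wedge\neg w$. In particular, if $w$ is not live, then $A\Rightarrow\neg w$ holds for every $A$.

Now let $w\in A$ be live and suppose $A\Rightarrow\neg w$. Repeated use of DR gives $w'\in A$ with $w'\vee w\Rightarrow\neg w$. The world $w'$ is live, since otherwise $w'\vee w\Rightarrow\neg w'$ and CM would give $w\Rightarrow\neg w$. Together with Ref, RW and And, these observations show that

$$A\Rightarrow B\quad\text{iff every live world of }A\wedge\neg B\text{ has a }\prec\text{-predecessor in }A. \tag{11}$$

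The following two properties hold for live worlds $a,b,c,d$.

(i) If $a\prec b$ and $c\prec d$, then $a\prec d$ or $c\prec b$. Indeed, (11) gives $(a\vee d)\vee(c\vee b)\Rightarrow\neg b\wedge\neg d$, and DR applies. With irreflexivity, this also proves transitivity.

(ii) If $a\prec b\prec c$, then $a\prec d$ or $d\prec c$. Apply BM with $A=a\vee b\vee c\vee d$, $B=c\vee d$, $C=\neg(b\vee c)$ and $D=\neg c$. Its premises hold by (11). Its first conclusion gives $d$ a predecessor among $a,b,c$, so $a\prec d$. Its second says $d\prec c$.

Scott and Suppes (1958) prove that a finite irreflexive relation satisfying (i) and (ii) has a real representation with $w\prec w'$ if and only if $\kappa(w')>\kappa(w)+1$. By finiteness, rescaling replaces $>$ by $\ge$. Give the other worlds infinite rank. Some world is live by Con and (11), and (11) shows that this ranking realises the assignment. ∎

Call a clause *complete* if every default of its finite language occurs in it. The first assertion below is, in the present notation, the result on semiorders of Shuchat et al. (2006). A direct proof is included because the cycle it produces is also needed.

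**Lemma 7** *If a complete clause has exponent below $1$, its exponent is $l/(l+1)$ for some integer $l\ge0$. If $l\ge1$, it has an $(l,l+1)$-countermodel with a cyclic sequence of $2l+1$ worlds of finite rank, in which $l$ steps raise the rank by $l+1$ and $l+1$ steps lower it by $l$.*

*Proof.* We may assume $\alpha=p/q>0$ in lowest terms. Let $\kappa$ be a $(p,q)$-countermodel and $W$ its set of worlds of finite rank. For $w,w'\in W$, the default $w'\ll w$ occurs in the clause. So $\kappa(w')-\kappa(w)$ is either at least $q$, in which case write $w\prec w'$, or at most $p$. The premises are exactly the defaults described by (11), with $W$ as the live worlds.

For $0\le p'\le p$, consider the following constraints on distinct worlds of $W$:
$$\kappa'(w')\ge\kappa'(w)+q\quad\text{if }w\prec w',\qquad \kappa'(w)\ge\kappa'(w')-p'\quad\text{otherwise}.$$
By (11), any solution, extended by $\infty$, is a $(p',q)$-countermodel. So there is no solution when $p'<p$.

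An unsolvable finite system of such difference constraints has a simple cycle whose constants have positive sum. Letting $p'\uparrow p$ gives a cycle whose sum at $p'=p$ is nonnegative. Since $\kappa$ solves the system at $p'=p$, every constraint on this cycle is an equality for $\kappa$. We obtain a periodic sequence of ranks $y_i$ whose steps are $q$ or $-p$.

Put $N=p+q$, so every step is congruent to $q$ modulo $N$. Given an integer $0\le c<N$, choose $1\le\tau\le N$ with $q\tau\equiv c\pmod N$. The numbers $y_{i+\tau}-y_i$ are congruent to $c$, change by $0$ or $\pm N$ as $i$ increases, and have mean zero over a period. One of them equals $c$. Otherwise they would all be at least $c+N>0$ or all at most $c-N<0$.

Taking $c=p+1$ shows that $p+1$ is a difference of ranks, so $q=p+1$. Taking $c=0$ gives $N$ consecutive steps with sum zero, necessarily $p$ rises and $q$ falls. Replace the last world of this segment by the first, which has the same rank. ∎

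*Proof of Theorem 4.* By Theorem 1, $L_k$ is the class $\alpha>k/(k+1)$ and $L_\infty$ is the class $\alpha\ge1$. A clause fails in an integer ranking at threshold $k+1$ exactly when it has an integer $(k,k+1)$-countermodel. This proves part 2.

Part 2 and Theorem 3 show that all the listed classes are closed. The inclusions are strict because (10) realises every positive rational exponent. Their intersection is $L_\infty$ because $k/(k+1)\to1$.

Let $L$ be any closed rate class. Membership depends only on the exponent and is preserved when the exponent increases. For a letter $A$, the tautology $(\top\Rightarrow A)\to(\top\Rightarrow A)$ has exponent $1$. Hence $L_\infty\subseteq L$.

Take a clause outside $L$. It follows propositionally from its finitely many completions, obtained by adding each missing default as either a premise or a conclusion. Some completion is therefore outside $L$. By Lemma 7 that completion has exponent $l/(l+1)$ for some $l$. This is at least the original exponent, since adding premises or conclusions cannot increase $E$. The complement of $L$ is consequently a union of classes $\alpha\le l/(l+1)$. A nonempty union of this form is the complement of some $L_k$ or of $L_\infty$. This proves part 1.

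For soundness in part 3, suppose (4) fails in an integer ranking at threshold $k+1$. Each $X_j$ with $j\in J$ has finite rank. Around the cycle, rank rises by at least $k+1$ at each step in $I$ and falls by at most $k$ at each step in $J$. This is impossible because $(k+1)^2>k(k+2)$. Table 1 is sound by scaling.

For completeness, take an assignment satisfying Table 1 and (4) in a finite language. Form the complete clause with the true defaults as premises and the false ones as conclusions. By the proof of Theorem 3, its exponent is below $1$, so it equals $l/(l+1)$ for some $l$.

Suppose $l>k$, and take the cycle from Lemma 7. Regard each rise as asserting a rank change of at least $l+1$, and each fall as asserting a change of at least $-l$. A rise followed by a fall has positive total change. We can therefore delete both and start the next step from the earlier world, preserving that step's inequality. Repeat until $k+1$ rises and $k+2$ falls remain. For a rise from $w$ to $w'$, the assignment makes $w'\ll w$ true. For a fall from $w$ to $w'$, it makes $w\ll w'$ false. This contradicts an instance of (4).

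Thus $l\le k$. By Theorem 1 the complete clause has an integer $(k,k+1)$-countermodel, and this realises the assignment at threshold $k+1$. Part 3 now follows from part 2. ∎

## 4 EXAMPLES

### 4.1 RATIONAL MONOTONICITY

Rational monotonicity (Lehmann and Magidor, 1992) is the clause

$$(A\Rightarrow C)\longrightarrow(A\Rightarrow\neg B)\vee(A\wedge B\Rightarrow C).$$

The product of its conclusion errors is $Pr(B\wedge\neg C|A)\le\epsilon$. For distinct letters $A,B,C$, both errors can equal $\sqrt\epsilon$. So its exponent is $1/2$, and it belongs to $L_0$ but not to $L_1$ or $QDP$.

The backup premise in BM reduces the corresponding product to $\epsilon^2$, which restores a linear bound. Theorem 3 shows that this rule and DR, added to system P and Con, generate every inference with linear error.

### 4.2 TWO LOTTERIES AT ONCE

Buntine (1991a) describes a lottery paradox for defaults and a dual one for likelihoods. Clause (10) with $p=q=1$ combines them.

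A device has $n$ possible faults, each absent by default, and $m$ modes which cover its fault-free states. It follows that for some mode, knowing only that the device is in that mode or in none, one may assume by default that it is in that mode. The faults add up to give the factor $n$. Dividing the fault-free states among the modes gives the factor $m$. Theorem 3 says that no other theorem of $QDP$ with these numbers of defaults does worse.

For $n=m=100$ and $\epsilon=10^{-6}$, every such theorem guarantees some conclusion with error below $0.01$. The product inequality guarantees only about $0.91$.

### 4.3 LIKELIHOODS

Suppose that $m$ likelihoods $A_j\approx\!\succ_e B_j$, together with necessities and possibilities, entail $C\approx\!\succ_{ce^d}B$ for all small $e$. Here $c>0$ is fixed and $d$ is a positive integer. The contrapositive has the single non-strict premise $C\Rightarrow\neg B$ and exponent at least $1/d$. By Theorem 2, the same premises with arbitrary levels $e_j\in(0,1)$ imply

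$$Pr(B|C)\ge\left(1+\frac1d\sum_{j=1}^m\frac{1-e_j}{e_j}\right)^{-d}.$$

The unknown constant $c$ has disappeared. For $d=1$ and $m=2$, the bound is $e_1e_2/(e_1+e_2-e_1e_2)$. Buntine (1991a) gives this expression for disjoining two antecedents. It is thus valid for every linear inference from two likelihoods.

## 5 CONCLUSION

A theorem of $QDP$ comes with a numerical guarantee that can be read from its clausal form. Counting its premises and conclusions bounds the error propagation factor by $nm$, and no smaller bound in these two numbers is correct.

Linear growth also has a special place among rates. A faster rate of decay rejects even the inference from a default to itself. Slower rates define a nontrivial logic only when they select one of the classes $L_k$, and $QDP$ is the limit of that chain.

Some questions remain. The bound of Theorem 2 is shown to be exact at fixed $\epsilon$ only for exponents $1/q$ with $q$ dividing $m$. For other positive finite exponents, the best leading constant is determined under the stated divisibility conditions. The axioms cover defaults, necessities and possibilities, but not the graded likelihood operators of $QDP$, which use a second small parameter.

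## References

Adams, E. (1975). *The Logic of Conditionals*. Reidel, Dordrecht.

Adams, E. (1986). On the logic of high probability. *Journal of Philosophical Logic*, 15:255–279.

Akian, M., Gaubert, S., and Guterman, A. (2012). Tropical polyhedra are equivalent to mean payoff games. *International Journal of Algebra and Computation*, 22(1).

Brim, L., Chaloupka, J., Doyen, L., Gentilini, R., and Raskin, J.-F. (2011). Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 38:97–118.

Buntine, W. (1991a). Some properties of plausible reasoning. In *Seventh Conference on Uncertainty in Artificial Intelligence*. arXiv:1303.5708.

Buntine, W. (1991b). Modelling default and likelihood reasoning as probabilistic reasoning. *Annals of Mathematics and Artificial Intelligence*, 4:25–68.

Freund, M. (1993). Injective models and disjunctive relations. *Journal of Logic and Computation*, 3:231–247.

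Gilio, A. (2002). Probabilistic reasoning under coherence in System P. *Annals of Mathematics and Artificial Intelligence*, 34:5–34.

Kraus, S., Lehmann, D., and Magidor, M. (1990). Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence*, 44:167–207.

Lehmann, D. and Magidor, M. (1992). What does a conditional knowledge base entail? *Artificial Intelligence*, 55:1–60.

Mitas, J. (1994). Minimal representation of semiorders with intervals of same length. In *Orders, Algorithms, and Applications*, LNCS 831. Springer.

Peppas, P. and Williams, M.-A. (2014). Belief change and semiorders. In *Fourteenth International Conference on Principles of Knowledge Representation and Reasoning*.

Raidl, E. and Rott, H. (2023). Threshold-based belief change: Rankings and semiorders. *Australasian Journal of Logic*, 20(3).

Rott, H. (2014). Four floors for the theory of theory change: The case of imperfect discrimination. In *Logics in Artificial Intelligence (JELIA 2014)*. Springer.

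Schurz, G. (1998). Probabilistic semantics for Delgrande's conditional logic and a counterexample to his default logic. *Artificial Intelligence*, 102:81–95.

Scott, D. and Suppes, P. (1958). Foundational aspects of theories of measurement. *Journal of Symbolic Logic*, 23:113–128.

Shuchat, A., Shull, R., and Trenk, A. (2006). Range of the fractional weak discrepancy function. *Order*, 23:51–63.

Spohn, W. (1988). Ordinal conditional functions: A dynamic theory of epistemic states. In Harper, W. and Skyrms, B., editors, *Causation in Decision, Belief Change, and Statistics II*, pages 105–134. Kluwer, Dordrecht.
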